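# Removing the null set from Doob's consistency theorem for densities

Claude

*Autonomous unpublished manuscript*

Let Π be any prior on the densities with respect to a σ-finite measure on a Polish space. We construct a countably supported prior Γ, depending on Π and not confined to its support, such that $(1-t)\Pi+t\Gamma$ is almost surely Hellinger consistent at every density, for every $t\in(0,1]$. On the unit interval we show that no rate valid for all Π can be imposed, either on the tails of Γ or on the expected posterior mass away from the true density.

*Keywords:* consistency; contamination of priors; Hellinger distance; martingale; minimax theorem

## 1. Introduction

Doob (1949) used martingales to show that a posterior distribution is consistent outside a set of prior probability zero. Lijoi, Prünster and Walker (2004) established this for priors on densities, with the Hellinger distance. The present paper asks how much a prior must be changed for the exceptional set to disappear.

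Some notation is needed. Let λ be a non-zero σ-finite Borel measure on a Polish space $\mathbb X$, and let $\mathbb F$ be the set of probability densities with respect to λ. Write $\|\cdot\|$ for the $L_1$ norm and put $h(f,g)=1-\int\sqrt{fg}\,\mathrm d\lambda$. Since $2h\le\|f-g\|\le(8h)^{1/2}$, the Hellinger and $L_1$ topologies agree. All balls below are closed $L_1$ balls in $\mathbb F$.

Under $P_f$ the observations $X_1,X_2,\ldots$ are independent with density $f$, and $\hat P_n$ is their empirical measure. For a finite Borel measure $B$ on $\mathbb F$, with total mass $|B|$, set

$$L_n(g)=\prod_{k=1}^n g(X_k),\qquad m_n(B;A)=\int_A L_n(g)\,B(\mathrm dg),\qquad m_n(B)=m_n(B;\mathbb F),$$

using a jointly measurable version of $g(x)$. The posterior of a prior Π is $\Pi_n(A)=m_n(\Pi;A)/m_n(\Pi)$, with $\Pi_n=\Pi$ if the denominator is zero or infinite. The prior is *consistent at $f$* if $\Pi_n\{g:\|g-f\|>\varepsilon\}\to0$ a.s. $[P_f]$ for every $\varepsilon>0$.

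Lijoi *et al.* (2004) suggest that full Hellinger support reduces the exceptional set to isolated points. If so, any prior could be made almost faultless by mixing in a little of a prior with full support. Two known phenomena stand in the way.

The first appears already on the integers. There, most priors in the sense of category are inconsistent at most distributions (Freedman 1965). Suitable tail-free priors are weakly consistent everywhere (Freedman 1963; Fabius 1964), but a mixture of such a prior with one point mass can be inconsistent (Freedman and Diaconis 1983).

The second concerns continuous sample spaces. In Barron's example (Barron *et al.* 1999), a mixture of rapidly oscillating densities imitates the true density while each component stays far from it. See Bariletto and Walker (2025) for a recent analysis.

The standard theorems exclude these phenomena by assumption. They combine the Kullback–Leibler condition of Schwartz (1965) with restrictions on the tails of the prior (Barron *et al.* 1999; Ghosal *et al.* 1999; Walker 2004). A prior that violates such a restriction still violates it after further mass is added. Other results relax the assumptions by changing Bayes' rule (Walker and Hjort 2001; Baraud and Birgé 2020).

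Here it is shown that adding mass is nevertheless always enough. Every prior on $\mathbb F$ becomes consistent at every density once countably many suitable atoms, of arbitrarily small total weight, are added. Bayes' rule is kept, the atoms depend neither on the data nor on the sample size, and nothing is assumed about the prior or the true density. We know of no earlier result of this kind for Hellinger consistency.

Section 2 contains the construction. Section 3 gives a prior on the unit interval which cannot be corrected by any prior obeying the usual tail restrictions. Section 4 gives a lower bound on rates for the same example, and Section 5 is a short discussion.

## 2. Removal of the null set

Given priors Π and Γ, write $\Pi^t=(1-t)\Pi+t\Gamma$, and let $\Pi^t_n$ be the corresponding posterior.

**Theorem 1.** *For every prior Π on $\mathbb F$ there is a prior Γ, carried by countably many elements of $\mathbb F$, such that $\Pi^t$ is consistent at every density for every $t\in(0,1]$. More precisely, given $t\in(0,1]$, $f_0\in\mathbb F$ and $\varepsilon\in(0,1)$, there are a neighbourhood $U$ of $f_0$ and an integer $N$ such that*

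$$\inf_{f\in U}P_f\Big[\Pi^t_n\{g:\|g-f_0\|>\varepsilon\}\le\varepsilon\ \text{ for all } n\ge N\Big]\ge1-\varepsilon. \tag{1}$$

Consistency follows from (1) on taking $f=f_0$ and letting $\varepsilon\downarrow0$.

The proof first corrects the prior for all true densities in one ball. The added atoms may mislead the posterior when the truth lies elsewhere. They are therefore supplemented by further atoms, which make corrections on sufficiently small balls harmless. Corrections on larger balls are then themselves corrected.

Replacing λ by an equivalent measure changes neither distances nor posteriors, so assume that λ is a probability measure. Fix a countable field $\mathcal A=\{A_1,A_2,\ldots\}$ generating the Borel sets. A *step density* is a density measurable with respect to a finite subfield of $\mathcal A$. A measure on $\mathbb F$ is called *discrete* if it is finite, non-zero and carried by countably many step densities.

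Choose a sequence $p_1=1,p_2,\ldots$ of strictly positive step densities which is dense in $\mathbb F$. By inserting copies of the constant 1, arrange that $p_l\le l$. The *basic balls*, indexed by the pairs $l,s\ge1$, are

$$U(l,s)=\{g\in\mathbb F:\|g-p_l\|\le\theta^3\},\qquad\theta=2^{-s}.$$

We call θ the *scale* of the ball.

### 2.1. A minimax form of Ville's inequality

For one sample size, reverse information projection compares a given distribution with mixtures from a model, uniformly over the model (Li 1999; Grünwald *et al.* 2024). Mixing over sample sizes, as in Ryabko (2019), loses a factor that grows with $n$. No such loss can be afforded against Barron's densities, so a bound independent of the horizon is needed. We obtain it from the maximal inequality of Ville (1939), by a minimax argument of the kind used in factorization theory (Maurey 1974).

**Lemma 1.** *Let $U$ be a basic ball and $\gamma\in(0,1)$. Let $Z\ge0$ be a measurable function on $\mathbb X^N$ with $\int Z\,\mathrm d\lambda^N\le z$, where $z>0$, and let $Z_n$ be obtained by integrating out the last $N-n$ variables. There is a discrete measure $G$ on $U$ with $|G|=144\gamma^{-3}z$ such that*

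$$P_f\{Z_n\le\gamma\,m_n(G)\text{ for all }n\le N\}\ge1-\gamma\qquad\text{for all }f\in U.$$

**Proof.** Let $p$ be the centre of $U$. Suppose first that $p$ is $\mathcal A'$-measurable and $Z$ is $\mathcal A'^{\otimes N}$-measurable, for a finite field $\mathcal A'\subset\mathcal A$. The $\mathcal A'$-measurable members of $U$ form a compact set $U'$. For probability measures $G,\pi$ on $U'$, put

$$\varphi(G,\pi)=\int \mathrm E_f\max_{n\le N}\left\{\frac{Z_n}{m_n(G+\delta_p)}\right\}^{1/2}\pi(\mathrm df).$$

Since $p$ is bounded away from zero, φ is weakly continuous. It is convex in $G$ and affine in π.

Under $\int P_f\,\pi(\mathrm df)$, the ratio $Z_n/m_n(\pi)$ is a non-negative supermartingale with initial value at most $z$. Its maximum exceeds $y^2$ with probability at most $z/y^2$, so

$$\varphi(\pi,\pi)\le\int_0^\infty\min(1,z/y^2)\,\mathrm dy=2\sqrt z.$$

By the minimax theorem for continuous convex–concave functions on compact convex sets (Sion 1958), some $G$ satisfies $\varphi(G,\pi)\le2\sqrt z$ for every π. Hence

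$$\mathrm E_f\max_{n\le N}\{Z_n/m_n(G+\delta_p)\}^{1/2}\le2\sqrt z \tag{2}$$

for all $f\in U'$. The left-hand side is unchanged when $f$ is replaced by its conditional expectation given $\mathcal A'$, and this operation maps $U$ into $U'$. Thus (2) holds throughout $U$. Only finitely many moments of $G$ enter (2), so by Carathéodory's theorem $G$ may be taken finitely supported.

For general $Z$, choose linear combinations $S_0,S_1,\ldots$ of indicators of rectangles with sides in $\mathcal A$ such that $\int|Z-S_k|\,\mathrm d\lambda^N\le8^{-k-1}z$. Put $Z^{(0)}=|S_0|$ and $Z^{(k)}=|S_k-S_{k-1}|$ for $k\ge1$. Then $Z\le\sum_kZ^{(k)}$ almost everywhere, and $\int Z^{(k)}\mathrm d\lambda^N\le2\cdot8^{-k}z$.

Let $G^{(k)}$ be given by (2) for $Z^{(k)}$, and consider the probability measure $G^*=\sum_{k\ge0}2^{-k-2}(G^{(k)}+\delta_p)$. By subadditivity of the square root, for $f\in U$,

$$\mathrm E_f\max_{n\le N}\{Z_n/m_n(G^*)\}^{1/2}\le\sum_{k\ge0}2^{(k+2)/2}\cdot2(2\cdot8^{-k}z)^{1/2}\le12\sqrt z.$$

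Markov's inequality gives the assertion with $G=144\gamma^{-3}z\,G^*$. □

### 2.2. Correction on one ball

**Lemma 2.** *Let $U$ be a basic ball, $B$ a non-zero finite measure on $\mathbb F$, and $\gamma\in(0,1)$. Consider the property*

$$\inf_{f\in U}P_f\{m_n(B;U^c)\le\gamma\,m_n(G)\text{ for all }n\ge N\}\ge1-\gamma. \tag{3}$$

(i) *For every $\eta>0$, (3) holds for some $N$ and some discrete $G$ on $U$ with $|G|=\eta$.*

(ii) *Property (3) holds with $N=1$ for some discrete $G$ on $U$ with $|G|\le1200\gamma^{-3}|B|$.*

**Proof.** Let $U$ have centre $p$ and radius $r$, and define

$$T_n=\Big\{\max_{k\le n}\Big|\hat P_n(A_k)-\int_{A_k}p\,\mathrm d\lambda\Big|\le\frac r2+n^{-1/4}\Big\}.$$

For $f\in U$, Hoeffding's inequality gives $P_f(T_n^c)\le2n\exp(-2\sqrt n)$. If $g\notin U$, then $|\int_{A_k}(g-p)\,\mathrm d\lambda|>r/2$ for some $k$, so only finitely many $T_n$ occur a.s. $[P_g]$. By dominated convergence,

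$$z(N):=\int_{U^c}P_g\Big(\bigcup_{n\ge N}T_n\Big)B(\mathrm dg)\to0 .$$

For $k\ge0$ put $\gamma_k=2^{-k-2}\gamma$ and $z_k=2^{-k-1}\eta\gamma_k^3/144$. Choose $n_0<n_1<\cdots$ such that $z(n_k)\le z_k$ and $\sum_{n\ge n_0}2n\exp(-2\sqrt n)\le\gamma/2$. Apply Lemma 1, with horizon $n_{k+1}$ and constants $\gamma_k,z_k$, to

$$Z=m_{n_{k+1}}(B;U^c)\;\mathbb I\Big(\bigcup_{n_k\le n<n_{k+1}}T_n\Big).$$

It yields a measure $G_k$ of mass $2^{-k-1}\eta$. For $n_k\le n<n_{k+1}$ one has $Z_n=m_n(B;U^c)$ on $T_n$, because there the indicator equals 1 whatever the later observations are. A union bound proves (i) with $G=\sum_kG_k$ and $N=n_0$.

For (ii), use (i) with $\gamma/2$ and $\eta=|B|$. To cover the sample sizes below the resulting $N$, add the measure given by Lemma 1 for $Z=m_N(B;U^c)$, $z=|B|$ and $\gamma/2$. The total mass is $(1+1152\gamma^{-3})|B|$. □

### 2.3. Completion of a correction

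Let $M_lp=(p+p_l)/2$ and $c_l=\exp(-l^3)$, so that $\sum_lc_l<1/2$. To each finite word $(l_1,\ldots,l_s)$ of positive integers attach the density $M_{l_s}\cdots M_{l_1}1$ and the weight $c_{l_1}\cdots c_{l_s}$. The empty word gives the density 1 with weight 1. Let Λ be the sum of these weighted point masses. Then $|\Lambda|\le2$, and appending the letter $l$ shows that

$$\int\phi(M_lp)\,\Lambda(\mathrm dp)\le c_l^{-1}\int\phi(p)\,\Lambda(\mathrm dp)\qquad(\phi\ge0). \tag{4}$$

Let $C_k$ be the convex hull of $p_1,\ldots,p_k$. Words with largest letter $k$ give densities in $C_k$, which are bounded by $k$. Their total weight is at most $\sum_{s\ge1}s\,c_k2^{1-s}=4c_k$. Hence, for all large $n$ and all data,

$$\int_{\mathbb F\setminus C_{\lfloor\sqrt n\rfloor}}L_n\,\mathrm d\Lambda\le4\sum_{k>\sqrt n}k^ne^{-k^3}\le4\sum_{k>\sqrt n}e^{-nk/2}\le e^{-n}. \tag{5}$$

Now let $g$ be a step density in $U(l,s)$, and let $\theta=2^{-s}$. Define

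$$q=M_l^s1=(1-\theta)p_l+\theta,\qquad\psi=\frac{(1-\theta)g+\theta}{q},\qquad D=\Big\{p\in\mathbb F:\int p\,|\psi-1|\,\mathrm d\lambda\le\theta\Big\}.$$

One has $\int q|\psi-1|\,\mathrm d\lambda\le\theta^3$. Since $q\ge\theta$, also $\int|\psi-1|\,\mathrm d\lambda\le\theta^2$. The convex set $D$ therefore contains $q$ and every density bounded by $1/\theta$. For $p\in D$, put $p^\psi=p\psi/\int p\psi\,\mathrm d\lambda$. Then

$$\Big|\int p\psi\,\mathrm d\lambda-1\Big|\le\theta,\qquad\|p^\psi-p\|\le2\theta,\qquad\|g-q\|\le3\theta,\qquad(1-\theta)g\le q\psi. \tag{6}$$

Set

$$S_g=c_l^s\,\delta_g+\int_D\delta_{p^\psi}\,\Lambda(\mathrm dp).$$

The *completion* of a discrete measure $G$ on $U(l,s)$ is $\bar G=c_l^{-s}\int S_g\,G(\mathrm dg)$, and it is said to have scale θ. It is discrete, has strictly positive densities among its atoms, and satisfies

$$\bar G\ge G,\qquad|\bar G|\le3c_l^{-s}|G|. \tag{7}$$

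The next lemma controls all completions of small scale on a single event. The comparison of a density with a midpoint is borrowed from the theory of maximum likelihood over convex classes (van de Geer 1993).

**Lemma 3.** *Fix $f_0\in\mathbb F$ and $\varepsilon\in(0,1)$. Put $\beta=\varepsilon^2/64$ and $W=\{g:\|g-f_0\|>\varepsilon\}$. There are $\theta_0\in(0,\beta/6]$, an integer $n_*$ and events $H_n$ such that, for $n\ge n_*$:*

(i) *$P_f(H_n^c)\le\exp(-n\beta^2/9)$ whenever $\|f-f_0\|\le\beta/2$;*

(ii) *on $H_n$, every completion $\bar G$ of scale at most $\theta_0$ satisfies $m_n(\bar G;W)\le e^{-\beta n}m_n(\bar G)$.*

**Proof.** Choose $K$ with $\|p_K-f_0\|\le\beta/2$, and let $\theta_0=\min(1/K,\beta/6)$. Put

$$V=\{p:\|p-p_K\|\ge\varepsilon/2\},\qquad u_p=\frac{p-p_K}{p+p_K}\in[-1,1].$$

Since $\int(p+p_K)u_p\,\mathrm d\lambda=0$, the Cauchy–Schwarz inequality gives

$$\int p_Ku_p\,\mathrm d\lambda=-\frac12\int\frac{(p-p_K)^2}{p+p_K}\,\mathrm d\lambda\le-\frac14\|p-p_K\|^2 .$$

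Thus $\int fu_p\,\mathrm d\lambda\le-3\beta$ if $p\in V$ and $\|f-f_0\|\le\beta/2$. Define

$$H_n=\Big\{\int u_p\,\mathrm d\hat P_n\le-2\beta\ \text{ for all }p\in V\cap C_{\lfloor\sqrt n\rfloor}\Big\}.$$

The map from the mixing weights of $p\in C_k$ to $u_p$ is Lipschitz from the $\ell_1$ norm to the uniform norm, with constant $2k/\min p_K$. So $\{u_p:p\in C_k\}$ has a uniform $\beta/4$-net of size at most $(ak)^k$, where $a$ does not depend on $k$. By Hoeffding's inequality, the empirical mean of a member of the net exceeds its expectation by $\beta/2$ with probability at most $\exp(-n\beta^2/8)$. For $k=\lfloor\sqrt n\rfloor$ the net has size $e^{o(n)}$, and (i) follows.

It suffices to prove (ii) for each $S_g$ of scale $\theta\le\theta_0$, with $n_*$ independent of $g$, $l$ and $s$. Since $p/M_Kp=1+u_p$, on $H_n$ one has

$$L_n(p)\le e^{-2\beta n}L_n(M_Kp)\qquad\text{for }p\in V\cap C_{\lfloor\sqrt n\rfloor}.$$

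Moreover $p_K\le K\le1/\theta$, so $M_K$ maps $D$ into itself. Also $\int_DL_n\,\mathrm d\Lambda\ge1$, because $1\in D$. By (4) and (5), on $H_n$ and for large $n$,

$$\int_{D\cap V}L_n\,\mathrm d\Lambda\le\big(c_K^{-1}e^{-2\beta n}+e^{-n}\big)\int_DL_n\,\mathrm d\Lambda. \tag{8}$$

By (6), $p^\psi\in W$ implies $p\in V$, and $g\in W$ implies $q\in V$. Write $\Psi_n=\prod_{k\le n}\psi(X_k)$ and note that $\Lambda(\{q\})\ge c_l^s$. Using (6) again,

$$m_n(S_g;W)\le\frac{2\Psi_n}{(1-\theta)^n}\int_{D\cap V}L_n\,\mathrm d\Lambda,\qquad m_n(S_g)\ge\frac{\Psi_n}{(1+\theta)^n}\int_DL_n\,\mathrm d\Lambda .$$

The factor $\Psi_n$ cancels in the ratio, and $(1+\theta)/(1-\theta)\le e^{3\theta}\le e^{\beta/2}$. By (8), the ratio is at most $2e^{\beta n/2}(c_K^{-1}e^{-2\beta n}+e^{-n})$. This is less than $e^{-\beta n}$ beyond an index depending only on $K$ and β. □

### 2.4. Proof of Theorem 1

Enumerate the basic balls as $U_1,U_2,\ldots$. Let $\theta_i$ be the scale of $U_i$, and let $\kappa_i$ be its constant $3c_l^{-s}$ in (7).

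The construction proceeds in stages $j=1,2,\ldots$. Let $B_j$ be the sum of Π and all measures created before stage $j$. Stage $j$ creates $j+1$ completions, as follows.

(a) Apply Lemma 2(i) to $U_j$ and $B_j$, with $\gamma=2^{-j}$ and a mass $\eta_j$ specified below. Let $R_{j,0}$ be the completion of the resulting measure, and $N_j$ the resulting index.

(b) Visit the indices $i=1,\ldots,j$ in order of non-increasing scale. At $i$, apply Lemma 2(ii), with $\gamma=2^{-j}$, to $U_i$ and the sum of the measures created so far in stage $j$. Let $R_{j,i}$ be the completion of the resulting measure.

By (7), the mass created in stage $j$ is at most

$$\eta_j\kappa_j\prod_{i\le j}(1+1200\cdot8^j\kappa_i).$$

Choose $\eta_j$ to make this equal to $2^{-j}$. Put $R=\sum_{j\ge1}\sum_{i=0}^jR_{j,i}$ and $\Gamma=R/|R|$. Then Γ is discrete, $|R|\le1$ and $m_n(R)>0$.

Fix $t$, $f_0$ and ε, and take $\beta,W,\theta_0,n_*,H_n$ from Lemma 3. Infinitely many basic balls of scale at most $\theta_0$ contain $f_0$ in their interior. Choose one of them, $U=U_i$, with $3\cdot2^{-i}\le t\varepsilon/2$. Its members are within $2\theta_i^3\le\beta/2$ of $f_0$, so in particular $W\subset U_i^c$.

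Let $f\in U_i$, and split $\Pi+R$ into three parts.

*The measure $B_i$.* By (a), with $P_f$-probability at least $1-2^{-i}$,

$$m_n(B_i;W)\le2^{-i}m_n(R)\qquad\text{for all }n\ge N_i.$$

*Completions from stages $j\ge i$ with scale greater than $\theta_i$.* Those from stage $j$ were all created before $R_{j,i}$. By (b), with probability at least $1-2^{-j}$ their combined contribution to $m_n(\,\cdot\,;W)$ is at most $2^{-j}m_n(R)$ for every $n\ge1$. Sum over $j\ge i$. With probability at least $1-2^{1-i}$, this part contributes at most $2^{1-i}m_n(R)$ for every $n$.

*Completions from stages $j\ge i$ with scale at most $\theta_i$.* By Lemma 3(ii), on $H_n$ these together contribute at most $e^{-\beta n}m_n(R)$, provided $n\ge n_*$.

Let $N\ge\max(N_i,n_*)$. With probability at least $1-3\cdot2^{-i}-\sum_{n\ge N}e^{-n\beta^2/9}$, it follows that

$$\Pi^t_n(W)\le\frac{m_n(\Pi+R;W)}{t\,m_n(R)}\le\frac{3\cdot2^{-i}+e^{-\beta n}}t\qquad\text{for all }n\ge N,$$

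where the first inequality uses $|R|\le1$. None of the bounds depends on $f\in U_i$, and a large $N$ gives (1). □

## 3. An illustrative example

From now on $\mathbb X=[0,1]$ and λ is Lebesgue measure. With $\mathcal A$ generated by the dyadic intervals, the atoms in Theorem 1 are histograms. One might hope to replace Γ by a prior of a familiar, well-behaved type. The following example shows that this is impossible in general.

Measure the tails of a prior by

$$\tau_\Gamma(r,k)=\inf\{\Gamma(V^c):V\text{ is a union of at most }k\text{ balls of radius }r\}.$$

By separability, $\tau_\Gamma(r,k)\to0$ as $k\to\infty$ for each $r>0$. A subset of $\mathbb F$ is *residual* if it contains a countable intersection of dense open sets.

**Theorem 2.** *Let $(b_k)$ be a positive sequence decreasing to zero. There is a countably supported prior Π on the densities on $[0,1]$ with the following property. If $0<t<1$ and Γ is any prior with $\tau_\Gamma(r,k)=O(b_k)$ for each $r>0$, then, for a residual set of $f$,*

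$$\limsup_{n\to\infty}\int h(g,f)\,\Pi^t_n(\mathrm dg)=1\quad\text{a.s. }[P_f].$$

The value 1 is the largest possible. The sieve conditions of Barron *et al.* (1999) and Ghosal *et al.* (1999) imply that $e^{O(n)}$ balls of radius $r$ cover all but an exponentially small part of the prior. Hence they give $\tau_\Gamma(r,k)=O(k^{-c})$ for some $c=c(r)>0$. Summability of the square roots of the masses of a partition into sets of diameter at most $r$, as in Walker (2004), gives $\tau_\Gamma(r,k)=O(1/k)$. So the choice $b_k=1/\log(k+1)$ produces a single Π which none of these priors can correct. If such a Γ has full Hellinger support, then so has $\Pi^t$, and yet its exceptional set is residual.

**Proof.** The construction applies Barron's oscillation device to large separated families of densities. List the pairs $(p,r)$, where $p$ is a dyadic histogram density and $r\in\{1/2,1/4,\ldots\}$, so that each pair occurs infinitely often. Put $a_j=1/j!$. Finitely supported priors $\Pi^{(j)}$ are defined recursively.

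Let $(p,r)$ be the $j$th pair. Choose $k_j$, at least as large as the total number of atoms of the earlier priors, with $b_{k_j}\le a_j/j$. Let $F_j$ consist of $jk_j$ densities $p(1+r\rho)$, where the ρ are distinct Rademacher functions with mean zero on each bin of $p$. These densities are at distance $r$ from $p$ and from one another. Choose $n_j\ge j$ so that

$$jk_j\exp(-n_jr^2/128)\le a_j/j,\qquad b_{n_j}\le a_j/j. \tag{9}$$

Divide $[0,1]$ into equal cells on which all members of $F_j$ are constant. Let $\Omega_j$ be the event that the first $n_j$ observations fall in different cells. Take the cells so small that $P_f(\Omega_j)\ge1-1/j$ for every $f\in F_j$.

To draw $g$ from $\Pi^{(j)}$, first draw $f$ uniformly from $F_j$. Independently in each cell, select one of $j$ equal subintervals uniformly at random. Put $g=jf$ on the selected subintervals and $g=0$ elsewhere. Then $\Pi^{(j)}$ is carried by

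$$W_j=\{g:\lambda(g>0)\le1/j\},$$

and independence across cells gives

$$m_{n_j}(\Pi^{(j)})=\bar m_j:=\frac1{jk_j}\sum_{f\in F_j}L_{n_j}(f)\qquad\text{on }\Omega_j. \tag{10}$$

Set $\Pi=(e-1)^{-1}\sum_{j\ge1}a_j\Pi^{(j)}$.

Fix Γ, $t$ and a pair $(p,r)$, and let $j\to\infty$ through the occurrences of that pair. Write $n=n_j$ and $B=\Gamma+\sum_{i\ne j}a_i\Pi^{(i)}$, so that $|B|\le3$. By (10), on $\Omega_j\cap\{\bar m_j>0\}$,

$$1-\Pi^t_n(W_j)\le\frac{e-1}{1-t}\,\min\Big\{1,\frac{m_n(B)}{a_j\bar m_j}\Big\}. \tag{11}$$

Use $k_j$ balls of radius $r/4$ to cover all but $O(b_{k_j})$ of the mass of Γ, and at most $k_j$ more to cover the atoms of the earlier priors. Call their union $V$. Since $\sum_{i>j}a_i\le a_j/j$, one has $B(V^c)=O(a_j/j)$. Therefore

$$\frac1{jk_j}\sum_{f\in F_j}\mathrm E_f\frac{m_n(B;V^c)}{a_j\bar m_j}\le\frac{B(V^c)}{a_j}=O(1/j). \tag{12}$$

Each centre is at distance less than $r/2$ from at most one member of $F_j$. So all but a fraction $2/j$ of the members are at distance at least $r/2$ from every centre. Fix such an $f$. For a centre $g_0$, the set $A=\{f>g_0\}$ satisfies $\int_A(f-g)\,\mathrm d\lambda\ge r/8$ for every $g$ in the corresponding ball.

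Let $T$ be the event that $\hat P_n(A)\ge\int_Af\,\mathrm d\lambda-r/16$ for all these sets $A$, and put $\zeta=\exp(-nr^2/128)$. By Hoeffding's inequality, $P_f(T^c)\le2k_j\zeta$ and $P_g(T)\le\zeta$ for $g\in V$. As $\bar m_j\ge L_n(f)/(jk_j)$, (9) gives

$$\mathrm E_f\min\Big\{1,\frac{m_n(B;V)}{a_j\bar m_j}\Big\}\le2k_j\zeta+\frac{3jk_j\zeta}{a_j}=O(1/j). \tag{13}$$

Average (11) over $F_j$, using (12), (13) and $P_f(\Omega_j^c)\le1/j$. It follows that some $f\in F_j$ satisfies $\mathrm E_f\Pi^t_{n_j}(W_j)\ge1-O(1/j)$. This $f$ lies within $r$ of $p$. The pair $(p,r)$ was arbitrary and the sets $W_j$ decrease, so

$$O_J=\bigcup_{n\ge J}\{f:\mathrm E_f\Pi^t_n(W_J)>1-1/J\}$$

is dense for every $J$. It is open, since the expectation of a bounded function of $n$ observations is $L_1$-continuous in $f$.

For $f\in\bigcap_JO_J$ there are $n(J)\ge J$ such that $\Pi^t_{n(J)}(W_J)\to1$ in mean, and hence almost surely along a subsequence. Finally, by the Cauchy–Schwarz inequality,

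$$\sup_{g\in W_J}\{1-h(g,f)\}\le\sup_{\lambda(A)\le1/J}\Big(\int_Af\,\mathrm d\lambda\Big)^{1/2}\to0. \tag{14}$$

The assertion follows. □

## 4. Rates of convergence

Under the standard sufficient conditions, the posterior mass outside a fixed neighbourhood of the true density decays exponentially. Theorem 1 gives no rate, and no choice of Γ can supply one that is valid for all priors.

**Theorem 3.** *Let $(b_n)$ be a positive sequence decreasing to zero, and let Π be the prior constructed from it in Section 3. For every prior Γ and every $t\in(0,1)$, there is a residual set of densities $f$ on $[0,1]$ for which*

$$\limsup_{n\to\infty}\,b_n^{-1}\,\mathrm E_f\Pi^t_n\{g:h(g,f)>1/2\}=\infty.$$

**Proof.** Put $c=(1-t)/(e-1)$ and $n=n_j$. By (10), the Cauchy–Schwarz inequality and $\int m_n(\Pi^t)\,\mathrm d\lambda^n=1$,

$$\frac1{jk_j}\sum_{f\in F_j}\mathrm E_f\Pi^t_n(W_j)\ge ca_j\int_{\Omega_j\cap\{\bar m_j>0\}}\frac{\bar m_j^2}{m_n(\Pi^t)}\,\mathrm d\lambda^n\ge ca_j\Big(\int_{\Omega_j}\bar m_j\,\mathrm d\lambda^n\Big)^2 .$$

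By (9), the right-hand side is at least $c(1-1/j)^2j\,b_{n_j}$. As in Section 3, the sets

$$\bigcup_{n\ge J}\{f:\mathrm E_f\Pi^t_n(W_J)>Jb_n\}$$

are therefore open and dense. On their intersection the conclusion follows from (14). □

## 5. Discussion

Theorem 1 shows that the priors with an empty exceptional set are dense in total variation. On the unit interval, so are the priors whose exceptional set is residual. Indeed, any Γ meets the hypothesis of Theorem 2 with

$$b_k=k^{-1}+\sum_{s\ge1}2^{-s}\tau_\Gamma(2^{-s},k),$$

and $t$ may be taken close to 1. In particular, no single Γ corrects every prior there.

The correction does not alter the long-run opinions of someone who believes Π. For $t<1$, the derivative $\phi=\mathrm d\Pi/\mathrm d\Pi^t$ is bounded and positive Π-almost everywhere. Apply the theorem of Lijoi *et al.* (2004) to $\Pi^t$. For Π-almost every $f$, the mean of φ under $\Pi^t_n$ tends to $\phi(f)$ and its variance tends to zero, a.s. $[P_f]$. Since $\Pi_n$ is proportional to $\phi\,\Pi^t_n$, the two posteriors merge in total variation.

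The construction is an existence proof and is not intended for computation. It also uses the whole space $\mathbb F$, since completions involve products and mixtures of densities. Whether a prior on an arbitrary smaller model can be corrected by atoms belonging to that model is not settled here.
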